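# A Pointwise Approach to Group Symmetry in PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Elesedy (2022) showed that PAC learning with equivariant hypotheses is equivalent, with identical sample complexity, to learning on orbit representatives. We give a simpler proof of this theorem in full generality. Keeping the label noise fixed puts the original and reduced examples in the same orbits, so no random group elements have to be attached to the data. The second main result of that paper, a covering number bound, is false as stated. We give a counterexample and a short proof of a replacement that needs no cover of the hypothesis class or of its outputs.

## 1 Introduction

An equivariant model is determined by its values at one point of each orbit. Learning such a model should therefore be no harder than learning on a set of orbit representatives. Elesedy (2022) makes this precise in two main results. Theorem 4.1 there, which we call the *reduction theorem*, says that the two problems have equal sample complexity. Theorem 5.2 there bounds the generalisation error by covering numbers of the inputs and outputs.

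The published proof of the reduction theorem rebuilds the data, in distribution, by applying random group elements to the reduced data. We go in the opposite direction: we project each input and keep its noise. The two training samples then agree orbit by orbit at every outcome, so an invariant algorithm cannot tell them apart. What remains is one integral identity for the risk, which is Elesedy's. The original proof is already short, and the saving lies in removing its probabilistic construction.

**Contributions** Section 2 fixes the definitions, and Section 3 treats losses preserved by the group. Theorem 4.1 is the reduction theorem, and its proof uses nothing beyond the definitions and Tonelli's theorem. We cannot prove the covering bound as published, because Example 5.2 refutes it. Theorem 5.3 gives a replacement, sharp up to a constant in the worst case, and also a direct repair with the published constants. The proofs are in Appendix B.

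## 2 Preliminaries

**Notation and Technicalities** The inputs and outputs lie in measurable spaces $\mathcal X$ and $\mathcal Y$. A group $\mathcal G$, equipped with a $\sigma$-algebra, acts jointly measurably on each. It acts on $\mathcal Z=\mathcal X\times\mathcal Y$ by $g(x,y)=(gx,gy)$. This includes the compact groups and standard Borel spaces of Elesedy (2022).

**Definition 2.1.** A *task* $\mathsf T=(X,Y,\ell)$ consists of a random pair in $\mathcal Z$ and a measurable loss $\ell:\mathcal Y^2\to[0,\infty]$. The *risk* of a measurable $h:\mathcal X\to\mathcal Y$ is $R_{\mathsf T}(h)=\mathbb E[\ell(h(X),Y)]$.

**PAC Learning** Fix a non-empty class $\mathcal H$ of measurable functions $\mathcal X\to\mathcal Y$ and an algorithm $\texttt{alg}:\bigcup_n\mathcal Z^n\to\mathcal H$. For a sample $S$ of $n$ independent copies of $(X,Y)$, put

$$p_{\mathsf T}(n,\epsilon)=\mathbb P\Big(R_{\mathsf T}(\texttt{alg}(S))\le\inf_{h\in\mathcal H}R_{\mathsf T}(h)+\epsilon\Big).$$

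As usual, algorithms are required to make this event measurable. The algorithm *learns* $\mathcal H$ on $\mathsf T$ if for all $\epsilon,\delta\in(0,1)$ there is an $m$ such that $p_{\mathsf T}(n,\epsilon)\ge1-\delta$ whenever $n\ge m$. The least such $m$ is its *sample complexity*. Both notions depend only on the function $p_{\mathsf T}$, which depends on $(X,Y)$ only through its law.

**Invariance and Equivariance** The class $\mathcal H$ is *equivariant* if $h(gx)=gh(x)$ for all $h,g,x$. A loss is *preserved* if $\ell(gy,gy')=\ell(y,y')$ for all $g,y,y'$. An algorithm is *invariant* if

$$\texttt{alg}(g_1z_1,\dots,g_nz_n)=\texttt{alg}(z_1,\dots,z_n)$$

for all $n$, $g_i\in\mathcal G$ and $z_i\in\mathcal Z$.

**Definition 2.2.** Two tasks are *$(\mathcal H,\mathcal G)$-equivalent* if every invariant algorithm that learns $\mathcal H$ on either task also learns it on the other, with the same sample complexity.

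### 2.1 Orbit Representatives

**Definition 2.3** (Eaton, 1989)**.** A *measurable cross-section* is a measurable set $\mathcal X_\pi\subseteq\mathcal X$ that meets every orbit exactly once, such that the map $\pi$ sending each point to its representative is measurable.

We fix a measurable cross-section throughout and write $X_\pi=\pi(X)$.

## 3 Learning with Invariant Models

When the loss is preserved, examples may be moved within their orbits in any measurable way.

**Proposition 3.1.** Let $\mathcal H$ be equivariant and $\ell$ preserved. Suppose that the random pairs $(X,Y)$ and $(X',Y')$ lie in the same orbit of $\mathcal Z$ at every outcome. Then $(X,Y,\ell)$ and $(X',Y',\ell)$ are $(\mathcal H,\mathcal G)$-equivalent. Their risks agree on $\mathcal H$, and their samples can be coupled so that their empirical risks also agree on $\mathcal H$.

**Example 3.2.** If $\mathcal G$ acts trivially on $\mathcal Y$, then every loss is preserved and we may take $(X',Y')=(X_\pi,Y)$. This gives Proposition 3.1 of Elesedy (2022) on invariant models.

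## 4 Learning with Equivariant Models

The reduction theorem allows an arbitrary loss. It has two assumptions, discussed in Appendix A.

**Assumption 1.** There is a probability measure $\nu$ on $\mathcal G$ such that, for every measurable $\varphi:\mathcal X\to[0,\infty]$,

$$\mathbb E[\varphi(X)]=\mathbb E\int_{\mathcal G}\varphi(gX_\pi)\,\mathrm d\nu(g).\tag{1}$$

This is the integral form of the condition that $X\overset{\mathrm d}=GX_\pi$ with $G\sim\nu$ independent of $X_\pi$.

**Assumption 2.** We have $(X,Y)\overset{\mathrm d}=(X,f(X,\eta))$, where $\eta\sim\mathrm{Unif}[0,1]$ is independent of $X$, and $f$ is a measurable function with $f(gx,u)=gf(x,u)$ for all $g,x,u$.

**Theorem 4.1** (Elesedy, 2022)**.** Let $\mathcal H$ be equivariant and let Assumptions 1 and 2 hold. Put

$$Y_\pi=f(X_\pi,\eta),\qquad\bar\ell(y,y')=\int_{\mathcal G}\ell(gy,gy')\,\mathrm d\nu(g).$$

Then $\mathsf T=(X,Y,\ell)$ and $\mathsf T_\pi=(X_\pi,Y_\pi,\bar\ell)$ are $(\mathcal H,\mathcal G)$-equivalent.

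To compare the outputs of an algorithm on the two tasks, the published argument needs three things:

1. a version of $G$ for which $G$, $X_\pi$ and $\eta$ are jointly independent;
2. the identity in law $(X,Y)\overset{\mathrm d}=(GX_\pi,GY_\pi)$;
3. a coupling of the samples built from $n$ copies of this construction.

We replace all three by a deterministic fact:

$$(x,f(x,u))\ \text{ and }\ (\pi(x),f(\pi(x),u))\ \text{ lie in the same orbit of }\mathcal Z.\tag{2}$$

Indeed, any $g$ that takes $x$ to $\pi(x)$ also takes $f(x,u)$ to $f(\pi(x),u)$.

The comparison of outputs therefore makes no use of Assumption 1, whose only role is to identify $\bar\ell$. For a preserved loss, (2) and Proposition 3.1 give the conclusion with $\bar\ell=\ell$ under Assumption 2 alone.

**Example 4.2.** Let $\{\pm1\}$ act on $\mathcal X=\mathcal Y=\mathbb R$ by multiplication, and let $X$ be uniform on $\{1,2,-2\}$. Assumption 1 fails for every cross-section: the orbit $\{\pm1\}$ forces $\nu$ to be a point mass, while $\{\pm2\}$ forces it to be uniform. The reduction still holds for the squared loss and any $Y$ satisfying Assumption 2.

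## 5 Implications for Sample Complexity

**Definition 5.1.** For a subset $U$ of a metric space $(T,\rho)$, the *covering number* $\texttt{Cov}(U,\rho,s)$ is the least number of closed balls of radius $s$, centred in $T$, that cover $U$.

In this section $\mathcal X$ is a separable subset of a metric space $(T,\rho)$, with its Borel $\sigma$-algebra. The output space $\mathcal Y$ is the closed Euclidean ball of radius $r>0$ about the origin of $\mathbb R^d$. For some $C>0$, every $h\in\mathcal H$ satisfies $\|h(x)-h(x')\|_\infty\le C\rho(x,x')$. The loss is $\ell(y,y')=\|y-y'\|_2^2$, as in Elesedy's proof. Write

$$\Delta_n=\sup_{h\in\mathcal H}\Big|\mathbb E[\ell(h(X),Y)]-\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)\Big|.$$

This is a Lipschitz function of the sample, so it is measurable. With $\mathcal H(x)=\{h(x):h\in\mathcal H\}$, put

$$N(s)=\texttt{Cov}(\mathcal X,\rho,s),\qquad K(\kappa)=\sup_{x\in\mathcal X}\texttt{Cov}(\mathcal H(x),\|\cdot\|_\infty,\kappa).$$

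Theorem 5.2 of Elesedy (2022) asserts that, for closed $\mathcal X$ and all $\alpha,\epsilon\in(0,1)$,

$$\mathbb P(\Delta_n\ge\epsilon)\le2NK\exp\Big(-\frac{(1-\alpha)^2n\epsilon^2}{8r^4}\Big),\quad\text{where }N=N\Big(\frac{\alpha\epsilon}{32Crd}\Big),\ K=K\Big(\frac{\alpha\epsilon}{16rd}\Big).\tag{3}$$

**Example 5.2** (The bound (3) is false)**.** Let $T=\mathcal X=\{1,\dots,2n\}$, with distinct points at distance $1$, and let $C=r=d=1$. Take $X$ uniform, $Y=0$ and $\mathcal H=\{0,1\}^{\mathcal X}$. For every sample, the indicator of the unseen inputs has empirical risk $0$ and risk at least $1/2$. Hence $\mathbb P(\Delta_n\ge1/2)=1$. At $\alpha=\epsilon=1/2$ we have $N=2n$ and $K=2$, so the right side of (3) is $8n\,\mathrm e^{-n/128}$. This is below $0.003$ when $n=2000$.

The published argument takes a union of $N$ output covers. Approximating a function requires a choice from each of them, so their product is needed. Part (b) below makes this repair, and part (a) avoids the count altogether.

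**Theorem 5.3.** In the setting of this section, the following hold.

(a) For all $s>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\Delta_n\le16Cr\sqrt d\,s+4r^2\sqrt{\frac{N(s)}n}+4r^2\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Moreover, $\mathbb E[\Delta_n]$ is at most the sum of the first two terms.

(b) The bound (3) holds with $K^N$ in place of $NK$.

By (a), we have $\Delta_n\le\epsilon$ with probability at least $1-\delta$ as soon as

$$n\ge\frac{64r^4}{\epsilon^2}\Big(2N\Big(\frac{\epsilon}{32Cr\sqrt d}\Big)+\log\frac1\delta\Big).$$

The sample size obtained from (b) involves $N\log K$, so (a) removes the factor $\log K$. Proposition C.1 shows that the term $\sqrt{N(s)/n}$ cannot in general be improved by more than a constant factor. In particular, the logarithmic dependence on $N$ implied by (3) cannot be recovered. Symmetry helps by reducing $N$.

**Corollary 5.4.** Suppose also that $\mathcal H$ is equivariant, the squared loss is preserved and Assumption 2 holds. Then Theorem 5.3 holds with $\mathcal X_\pi$ in place of $\mathcal X$ in the definitions of $N$ and $K$.

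## 6 Related Work

The framework and the statement of Theorem 4.1 are due to Elesedy (2022), who draws on Eaton (1989) and Bloem-Reddy & Teh (2020). The plan of comparing outputs and then risks is also Elesedy's, as is the risk calculation. That paper projects the sample directly in the invariant case. Our observation is that the same can be done in the equivariant case by holding the noise fixed.

**Reduction to Representatives** Petrache & Trivedi (2023) show that the generalisation error of an invariant loss class is unchanged on passing to orbit representatives in $\mathcal Z$. This is essentially the second assertion of Proposition 3.1. Beck & Ochs (2026) use the pair $(X_\pi,Y_\pi)$ in PAC-Bayes bounds for preserved convex losses, allowing non-invariant inputs and free actions of non-compact groups. We therefore claim no priority for dispensing with compactness, or with Assumption 1 for preserved losses.

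**Learning and Generalisation** Petrache & Trivedi (2023), discussing Elesedy's PAC bounds, already report an error in the proof. They say that it appears to be corrected in the thesis (Elesedy, 2023). We have not compared our arguments with the corresponding chapter of the thesis.

The count in Theorem 5.3(b) goes back to Kolmogorov & Tikhomirov (1961), and we do not regard that part as new. Partitioning the data space is the method of Xu & Mannor (2012), applied to invariant classifiers by Sokolic et al. (2017). Sverdlov et al. (2026) use it to obtain a $\sqrt{N/n}$ bound for Lipschitz losses when the labels are a Lipschitz function of the inputs. Theorem 5.3(a) allows arbitrary labels in $\mathcal Y$ but is specific to the squared loss. Its proof combines the partition with the standard Cauchy–Schwarz bound for linear classes (Bartlett & Mendelson, 2002). Expanding a squared distance to make it linear is a classical device, used for clustering by Biau et al. (2008).

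## A Discussion of Assumptions

Elesedy (2022) writes Assumption 2 as $Y\overset{\mathrm d}=f(X,\eta)$. This has to be read jointly with $X$, as we have stated it. The published risk calculation uses the joint law, and the theorem is false if only the marginal laws agree.

To see this, take the trivial group, $X$ uniform on $\{0,1\}$, $Y=X$ and $f(x,u)=1-x$. Use the zero-one loss and $\mathcal H=\{x\mapsto x,\ x\mapsto1-x\}$. The algorithm that always returns $x\mapsto x$ has excess risk $0$ on $\mathsf T$ and $1$ on $\mathsf T_\pi$.

The independence needed in the published argument does not follow from the assumptions. Let $\{\pm1\}$ act on itself, with $X$ uniform and $X_\pi=1$. Let $G=1$ if $\eta\le1/2$ and $G=-1$ otherwise. Then $G$ is independent of $X_\pi$ and $X\overset{\mathrm d}=GX_\pi$, but $G$ is a function of $\eta$. That argument must therefore begin by choosing a fresh copy of $G$. Ours has no such step.

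## B Proofs

### B.1 Proof of Proposition 3.1

*Proof.* For $h\in\mathcal H$ we have $\ell(h(gx),gy)=\ell(gh(x),gy)=\ell(h(x),y)$. Thus $h$ incurs the same loss at $(X,Y)$ as at $(X',Y')$, and the risks agree. Form both samples from $n$ independent copies of $(X,Y,X',Y')$. Corresponding examples share an orbit, so the empirical risks agree and any invariant algorithm returns the same hypothesis on both. Hence the success probabilities are equal. $\square$

### B.2 Proof of Theorem 4.1

*Proof.* Fix an invariant algorithm. Only the law of $(X,Y)$ matters, so take $Y=f(X,\eta)$.

*The outputs agree.* From $n$ independent copies $(X_i,\eta_i)$ of $(X,\eta)$, form

$$S=\big(X_i,f(X_i,\eta_i)\big)_{i\le n},\qquad S_\pi=\big(\pi(X_i),f(\pi(X_i),\eta_i)\big)_{i\le n}.$$

These are samples for $\mathsf T$ and $\mathsf T_\pi$. At each outcome, any $g_i$ taking $X_i$ to $\pi(X_i)$ takes the $i$th entry of $S$ to that of $S_\pi$, because $f$ is equivariant. Hence $\texttt{alg}(S)=\texttt{alg}(S_\pi)$.

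*The risks agree.* Fix $h\in\mathcal H$ and $u\in[0,1]$. By (1) and the equivariance of $h$ and $f$,

$$\mathbb E[\ell(h(X),f(X,u))]=\mathbb E\int_{\mathcal G}\ell\big(gh(X_\pi),gf(X_\pi,u)\big)\,\mathrm d\nu(g)=\mathbb E[\bar\ell(h(X_\pi),f(X_\pi,u))].$$

Since $\eta$ is uniform and independent of $X$, integrating over $u$ gives $R_{\mathsf T}(h)=R_{\mathsf T_\pi}(h)$.

Equal outputs and equal risks give $p_{\mathsf T}=p_{\mathsf T_\pi}$. $\square$

All the integrands are non-negative, so Tonelli's theorem justifies both the integration over $u$ and the measurability of $\bar\ell$. The $g_i$ only witness a pointwise equality and need not be chosen measurably.

### B.3 Proof of Theorem 5.3

The idea is to make each hypothesis constant on small cells. The squared loss then becomes a linear function of one feature vector, which does not depend on the hypothesis.

*Proof.* Unmarked norms are Euclidean. In each part we may assume that the covering numbers involved are finite. For measurable $k:\mathcal X\to\mathcal Y$, put

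$$L(k)=\frac1n\sum_{i=1}^n\|k(X_i)-Y_i\|^2-\mathbb E\|k(X)-Y\|^2.$$

For $b,b',y\in\mathcal Y$ we have

$$\big|\|b-y\|^2-\|b'-y\|^2\big|=|\langle b-b',b+b'-2y\rangle|\le4r\|b-b'\|,$$

and therefore

$$|L(k)-L(k')|\le8r\sup_x\|k(x)-k'(x)\|.\tag{4}$$

Assign each input to the first ball containing it in a minimal $s$-cover. This partitions $\mathcal X$ into non-empty Borel cells $A_1,\dots,A_m$ of diameter at most $2s$, with $m\le N(s)$. Pick $x_j\in A_j$. For $a\in\mathcal Y^m$, let $k_a$ be the function equal to $a_j$ on $A_j$. For $h\in\mathcal H$, the choice $a_j=h(x_j)$ gives

$$\sup_x\|h(x)-k_a(x)\|\le2C\sqrt d\,s.\tag{5}$$

*Part (a).* Let $M=\sup_{a\in\mathcal Y^m}|L(k_a)|$, which is measurable by continuity in $a$. By (4) and (5),

$$\Delta_n\le16Cr\sqrt d\,s+M.$$

For $b,y\in\mathcal Y$, write $\|b-y\|^2=\langle w(b),v(y)\rangle$, where

$$w(b)=\big(\|b\|^2/r,\ -\sqrt2\,b,\ r\big),\qquad v(y)=\big(r,\ \sqrt2\,y,\ \|y\|^2/r\big).$$

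Here $\|w(b)\|=r+\|b\|^2/r\le2r$, and likewise $\|v(y)\|\le2r$. Define the block vectors

$$W_a=\big(w(a_j)\big)_{j\le m},\qquad V_i=\big(\mathbf 1\{X_i\in A_j\}\,v(Y_i)\big)_{j\le m}.$$

Then $\|W_a\|\le2r\sqrt m$ and $\|V_i\|\le2r$. Also $L(k_a)=\langle W_a,U\rangle$, where $U=\frac1n\sum_i(V_i-\mathbb E V_i)$. The $V_i$ are independent and identically distributed, so $\mathbb E\|U\|^2\le\mathbb E\|V_1\|^2/n\le4r^2/n$. By Cauchy–Schwarz,

$$\mathbb E[M]\le2r\sqrt m\,\mathbb E\|U\|\le4r^2\sqrt{m/n}.$$

This proves the bound in expectation. The loss lies in $[0,4r^2]$, so changing one example changes $M$ by at most $4r^2/n$. The bounded differences inequality (Appendix C.1) gives

$$\mathbb P(M\ge\mathbb E[M]+t)\le\exp\big(-nt^2/(8r^4)\big).$$

Taking $t=4r^2\sqrt{\log(1/\delta)/(2n)}$ proves (a).

*Part (b).* Take $s=\alpha\epsilon/(32Crd)$ and $\kappa=\alpha\epsilon/(16rd)$. For each $j$, choose a $\kappa$-cover of $\mathcal H(x_j)$ in $\|\cdot\|_\infty$ with at most $K$ points. Replace each point by its Euclidean projection onto $\mathcal Y$, and call the resulting set $Q_j$. The projection is $1$-Lipschitz and fixes $\mathcal Y$, so $Q_j$ is a Euclidean $\sqrt d\,\kappa$-cover of $\mathcal H(x_j)$.

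By (5), each $h\in\mathcal H$ is then uniformly within $\sqrt d(2Cs+\kappa)\le\alpha\epsilon/(8r)$ of some $k_a$ with $a\in Q=\prod_jQ_j$. By (4),

$$\Delta_n\le\alpha\epsilon+\max_{a\in Q}|L(k_a)|.$$

The bounded differences inequality, applied to $\pm L(k_a)$, gives

$$\mathbb P\big(|L(k_a)|\ge(1-\alpha)\epsilon\big)\le2\exp\big(-(1-\alpha)^2n\epsilon^2/(8r^4)\big).$$

Summing over the at most $K^N$ elements of $Q$ proves (b). $\square$

### B.4 Proof of Corollary 5.4

*Proof.* Take $Y=f(X,\eta)$. By (2) and Proposition 3.1, $\Delta_n$ has the same law for $(X,Y)$ as for $(X_\pi,Y_\pi)$. Apply Theorem 5.3 to the second pair and the restrictions of the hypotheses to $\mathcal X_\pi$. This is allowed because $\mathcal X_\pi$ is a separable subset of $T$, and the theorem does not require it to be closed. $\square$

## C Additional Results

**Proposition C.1.** In Example 5.2, replace the input space by $\{1,\dots,N\}$, where $2\le N\le n$. Then

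$$\sqrt{\frac N{40n}}\le\mathbb E[\Delta_n]\le4\sqrt{\frac Nn}.$$

*Proof.* The upper bound follows from Theorem 5.3(a) on letting $s\to0$.

For the lower bound, let $B_j$ count the occurrences of $j$ in the sample. The loss of $h$ at input $x$ is $h(x)$, so

$$\Delta_n=\frac1{2n}\sum_{j=1}^N\Big|B_j-\frac nN\Big|.$$

Each $\xi=B_j-n/N$ is a centred binomial variable with $p=1/N$ and variance $\sigma^2=np(1-p)\ge n/(2N)\ge1/2$. Its fourth moment satisfies

$$\mathbb E[\xi^4]=3\sigma^4+\sigma^2\big(1-6p(1-p)\big)\le5\sigma^4.$$

Hölder's inequality gives $\sigma^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E[\xi^4])^{1/3}$. Hence $\mathbb E|\xi|\ge\sigma/\sqrt5\ge\sqrt{n/(10N)}$. Multiplying by $N/(2n)$ gives the claim. $\square$

### C.1 Concentration of Measure

The proof of Theorem 5.3 uses the following inequality. The proof of Theorem 4.1 does not.

**Theorem** (Bounded differences; McDiarmid, 1989)**.** Let $Z_1,\dots,Z_n$ be independent. Let $F$ be a measurable real function whose value changes by at most $c>0$ when any one argument is changed. Then, for all $t>0$,

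$$\mathbb P\big(F(Z_1,\dots,Z_n)\ge\mathbb E[F(Z_1,\dots,Z_n)]+t\big)\le\exp\Big(-\frac{2t^2}{nc^2}\Big).$$
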